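\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ai}{\mathsf{AI}}
\newcommand{\dm}{\mathsf{DM}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\epi}[3]{\begin{quotation}\textit{#1}\end{quotation}\begin{flushright}-- #2, \textit{#3}\end{flushright}}
\setlist[enumerate]{label=(\roman*),noitemsep,topsep=2pt}

\title{Concealment and Reassurance:\\ Optimal AI Explanations in a Two-Type Model of Career Concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Li, Luo, and Zhang show that hiding an AI's reasoning can make a career-concerned decision-maker more accurate. This paper solves the design problem behind that result. In their model with two features and two skill types, and under their equilibrium selection, we find in closed form the most accurate of all public explanation policies, including those that depend on the decision-maker's recorded observations. The solution covers every prior over types, every positive weight on reputation, and all nondegenerate skill levels allowed by their baseline assumptions. It yields a necessary and sufficient condition for opacity to improve accuracy. The optimal policy uses two devices: concealment, which changes the decision of the high type, and reassurance, which makes the low type more willing to depart from it. Under the additional skill restrictions of Li et al., we determine exactly when a black box beats an interpretable AI and show that the black box is never optimal. For general finite signal structures that satisfy a richness condition, we give an exact criterion whenever the weight on reputation exceeds $2/3$. This constant cannot be lowered.
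\end{abstract}

\section{Introduction}

\epi{Stop explaining black box machine learning models for high stakes decisions and use interpretable models instead.}{Cynthia Rudin}{2019}

\epi{Worldly wisdom teaches that it is better for reputation to fail conventionally than to succeed unconventionally.}{John Maynard Keynes}{1936}

An organization that gives its experts an artificial intelligence (AI) system must decide how much of the system's reasoning to display. More detail helps a physician or an analyst combine the AI's evidence with her own. But the same detail is available to those who judge her, and reliance on a decision aid can lower their opinion of her skill \citep{Arkes}. An explanation can therefore give a decision-maker (DM) a reason to reject advice that she believes to be right.

\citet{LLLZ}, henceforth LLLZ, formalize this tension. In their model, the DM and the AI may differ in \emph{attention}, the features they notice, and in \emph{comprehension}, the feature they regard as decisive. The DM privately knows whether her comprehension skill is high or low, and a low type imitates a high type to protect her reputation. Their main accuracy result (their Proposition~3) is that an uninterpretable AI, which reports only a recommendation, leads to better decisions than an interpretable one if high types are sufficiently rare. The result assumes that the DM cares only about reputation, that the high type has perfect comprehension and always accepts an unexplained positive recommendation, and that the low type's skill lies in an interval just below the AI's.

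That result is a sufficient condition for ranking two particular designs. In this paper, we ask which design is best. We let the organization commit to any rule for turning the AI's signals and the DM's recorded signals into a public message. We keep the information structure and equilibrium selection of LLLZ, remove the restrictions just listed, and let the DM place any positive weight on reputation.

Our main result is a closed-form optimal policy (Proposition~\ref{prop:opt}), together with a necessary and sufficient condition for it to beat the interpretable AI (Proposition~\ref{prop:iff}). The policy withholds information in only two ways.

The first is to merge evidence on which the two types disagree with evidence that brings the high type over to the low type's view. We call this \emph{concealment}. It applies the averaging effect of LLLZ selectively. Concealment pays exactly when a DM of average skill would side with the low type and the relative weight on reputation exceeds twice the gap between the two types' posteriors.

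The second leaves the high type's decision unchanged. The disputed evidence is merged with evidence that the low type encounters disproportionately often and that supports her view. She becomes more confident, so imitation costs her more and she does less of it. We call this \emph{reassurance}. It cannot arise under the skill restrictions of LLLZ. Outside them, it can make opacity valuable under arbitrarily weak career concerns, even when the high type has perfect comprehension.

We then return to the setting of LLLZ and find exactly when their black box beats the interpretable AI (Proposition~\ref{prop:box}). In one example, their proof guarantees a gain when fewer than about 2\% of DMs are high types. The exact cutoff is about 50\%, and the optimal policy yields a gain up to about 76\%. The comparison also changes once the DM cares at all about accuracy: for any fixed such preference, the black box \emph{loses} when high types are sufficiently rare. Moreover, in this setting an AI that explains only its negative recommendations always beats the black box.

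Finally, we examine the role of equilibrium selection (Proposition~\ref{prop:robust}) and of the two-feature structure (Proposition~\ref{prop:general}). With two types, any finite signal structure that satisfies a richness condition, and a weight on reputation above $2/3$, full interpretability is optimal if and only if the high type's decision is always the best one for the population to share.

\medskip
\noindent\textbf{Related literature.}
This paper draws on three literatures. The first studies reputational motives for resisting advice \citep{Levy} and the costs of transparency when agents have career concerns \citep{Prat}. \citet{Weitzner} shows that low-skill workers inefficiently override an algorithm whose signal is exogenous. The closest work is LLLZ, from whom we take the model, the two skill thresholds used below, and the averaging effect. Their online appendix introduces the weighted payoff that we use and extends their comparison to weights near one when the state is revealed. Their conclusion suggests partial opacity informally. We add the optimal policy, the exact conditions, and the reassurance mechanism.

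The second literature is information design. Pooling unfavorable with favorable evidence until a receiver is indifferent is due to \citet{KG}, and one step of our policy does this. When the types pool, our designer and the high type evaluate the same decision under different distributions, as in \citet{AC}. \citet{Li} studies a biased lobbyist who persuades a career-concerned politician. There the high type knows the state, and the lobbyist must make his recommendation more convincing to overcome the low type's reputational motive. Reassurance also works by raising the low type's confidence, but it does so by coarsening a fixed body of evidence, in a setting where both types learn from the message and the designer seeks accuracy.

The third literature designs algorithmic advice for people. Limited disclosure can be useful when the user has misaligned preferences \citep{Xu}, cognitive biases \citep{DH}, or limited bandwidth \citep{GS}; see also \citet{AMW}. Our DM is Bayesian and ranks errors as the organization does. The only friction is what her decision reveals about her.

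\section{Model}\label{sec:model}

\subsection{State, Features, and Signals}

The environment is that of LLLZ. A state $Z\in\{0,1\}$ equals $1$ with probability $\gamma$. There are two dimensions, each with a binary feature. One dimension $C$, drawn uniformly, is \emph{critical}, and its feature equals $Z$. The other feature is noise and equals $1$ with probability $\lambda$. The state, the noise, and $C$ are independent. We call the value $1$ positive.

Each $i\in\{\dm,\ai\}$ receives an attention signal $X^i\in\{0,1\}^2$ and a comprehension signal $C^i$. The attention signal records each positive feature with probability $\pi^i$ and never records a negative feature as positive. The comprehension signal names a dimension. Given the state, the noise, and $C$, the four attention coordinates and the two comprehension signals are independent.

The AI names the critical dimension with probability $q\ge\frac12$. The DM does so with probability $p_t$, where $t\in\{H,L\}$ is her privately known type and $\frac12\le p_L<p_H\le1$. She is the high type with probability $\tau\in(0,1)$, independently of the fundamentals. Average skill is $\bar p=\tau p_H+(1-\tau)p_L$.

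\begin{assumption}\label{as:base}
\begin{enumerate}
\item $0<\lambda\le\gamma<\frac12$.
\item $(1/\gamma+1/\lambda-2)p+\pi>1/\lambda$ for $(p,\pi)=(p_L,\pi^\dm)$ and for $(p,\pi)=(q,\pi^\ai)$.
\item $0<\pi^\dm<1$, $0<\pi^\ai\le1$, and $q<1$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are the baseline Assumptions~3 and~4 of LLLZ, and part (iii) removes degenerate cases. We maintain Assumption~\ref{as:base} whenever we use this environment. By Lemma~1 of LLLZ, a party that relies only on its own signals has a posterior of at least $\frac12$ on $Z=1$ if and only if $X^i(C^i)=1$. Accordingly, the DM's initial decision is $D=X^\dm(C^\dm)$ and the AI's recommendation is $A=X^\ai(C^\ai)$.

\subsection{Decision Process}

An \emph{explanation policy} maps each signal profile $(X^\dm,C^\dm,X^\ai,C^\ai)$ to a distribution over a finite set of messages. The \emph{interpretable} AI sends $(X^\ai,C^\ai)$. The \emph{uninterpretable} AI, or black box, sends $A$. Events unfold as follows.
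\begin{enumerate}[label=\arabic*.]
\item The organization publicly commits to a policy.
\item The signals are drawn and, as in LLLZ, the DM's signals are placed on record.
\item The policy generates a message $M$. The DM observes the \emph{history} $m=(X^\dm,C^\dm,M)$ and makes a final decision $F\in\{0,1\}$.
\item An evaluator observes $m$ and $F$, but not $Z$, and updates his belief about her type.
\end{enumerate}
The organization maximizes \emph{accuracy}, $\Pr(F=Z)$. The DM's payoff is
\[
\theta\Pr(H\mid m,F)+(1-\theta)\,\mathbb I(F=Z),\qquad\theta\in(0,1].
\]
Let $k=\theta/(1-\theta)\in(0,\infty]$ be the relative weight on reputation.

A type's \emph{efficient} decision is $1$ if her posterior on $Z=1$ is at least $\frac12$, and $0$ otherwise. As in LLLZ, we select the perfect Bayesian equilibrium in which the high type decides efficiently and the opposite decision is attributed to the low type. Lemma~\ref{lem:mimic} shows that there is exactly one. Unless we say otherwise, accuracy refers to this equilibrium.

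\subsection{Preliminaries}

Call $C^\dm$ the DM's \emph{own} dimension and the remaining one the \emph{other} dimension. Write her attention signal as $x\in\{00,01,10,11\}$, with her own dimension first. A positive feature is \emph{detected} if the DM or the AI records it. Define
\begin{gather*}
\kappa=(1-\pi^\dm)(1-\pi^\ai),\qquad \bar\gamma=\gamma(1-\kappa),\qquad \bar\lambda=\lambda(1-\kappa),\qquad
\nu=\frac{\pi^\dm}{1-\kappa},\qquad \nu'=\frac{\pi^\ai}{1-\kappa},\\
a=\bar\gamma(1-\bar\lambda),\qquad b=\bar\lambda(1-\bar\gamma),\qquad
\delta=\frac{1-\gamma-\gamma\kappa}{1-\bar\gamma}\in(0,1].
\end{gather*}
Here $a$ is the probability of a detection in the critical dimension only, and $b$ is that of a detection in the noncritical dimension only. A detected feature is seen by the DM with probability $\nu\in(0,1)$ and by the AI with probability $\nu'$.

Table~\ref{tab} sorts signal profiles into eight \emph{classes}. For a DM of skill $p$, let $P_p(j)$ be the probability of class $j$, and let
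\[
g_p(j)=\Pr(Z=1,j)-\Pr(Z=0,j),\qquad d_p(j)=g_p(j)/P_p(j).
\]
Thus $d_p(j)$ is her gain in accuracy from choosing $1$ rather than $0$ in class $j$. We use subscripts $H$ and $L$ for $p_H$ and $p_L$.

\begin{table}[ht]
\centering\small
\caption{Classes of Evidence, with $w_p=p(1-q)+(1-p)q$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
Class & Detection in & $C^\ai$ & $P_p$ & $g_p$\\
\midrule
$S$ & other only & other & $a(1-p)q+bp(1-q)$ & $a(1-p)q-\delta bp(1-q)$\\
$S'$ & own only & own & $apq+b(1-p)(1-q)$ & $apq-\delta b(1-p)(1-q)$\\
$T$ & own only & other & $ap(1-q)+b(1-p)q$ & $ap(1-q)-\delta b(1-p)q$\\
$T'$ & other only & own & $a(1-p)(1-q)+bpq$ & $a(1-p)(1-q)-\delta bpq$\\
$B$ & both & other & $\bar\gamma\bar\lambda w_p$ & $P_p$\\
$B'$ & both & own & $\bar\gamma\bar\lambda(1-w_p)$ & $P_p$\\
$N$ & neither & other & $(1-\bar\gamma)(1-\bar\lambda)w_p$ & $-\delta P_p$\\
$N'$ & neither & own & $(1-\bar\gamma)(1-\bar\lambda)(1-w_p)$ & $-\delta P_p$\\
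\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[\textbf{Classes of Evidence}]\label{lem:class}
The values of $P_p$ and $g_p$ are those in Table~\ref{tab}. Given its class, the signal profile is independent of the pair $(Z,t)$. Both types strictly prefer $F=1$ on accuracy grounds in $S',B,B'$, and $F=0$ in $T',N,N'$. The efficient decision is $1$ in class $S$ if and only if $p\le p_I$, and in class $T$ if and only if $p\ge\tilde p_I$, where
\[
\tilde p_I=\frac{\delta bq}{\delta bq+a(1-q)}\ \le\ q\ \le\ p_I=\frac{aq}{aq+\delta b(1-q)}\ <\ 1 .
\]
\end{lemma}

These are the two thresholds that LLLZ derive for an interpretable AI. We call a class \emph{contested} if the low type's accuracy is strictly higher under the decision that the high type does not take. Class $S$ is contested when $p_L<p_I<p_H$: the high type dismisses a feature that the AI considers decisive. Class $T$ is contested when $p_L<\tilde p_I\le p_H$: the high type acts on a feature that the AI considers noise. No other class is ever contested. In a contested class, the types' \emph{stakes} are
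\[
u_j=|d_H(j)|,\qquad v_j=|d_L(j)|.
\]
Their sum is twice the gap between the two types' posteriors.

\section{Optimal Interpretability}\label{sec:opt}

How much accuracy do career concerns cost, and how much of it can a policy recover? We first compute the cost under an interpretable AI and then optimize over all policies. Write $z^+=\max\{z,0\}$.

\subsection{Interpretable AI}

\begin{lemma}[\textbf{Cost of Imitation}]\label{lem:mimic}
Fix a policy and a history that has probability $h>0$ for the high type and $l>0$ for the low type. Let $f$ be the high type's decision, and let $e$ be the low type's conditional gain in accuracy from choosing $1-f$ instead. The equilibrium probability $\mu$ with which the low type chooses $f$ is unique. If $e\le0$, then $\mu=1$. If $e>0$, the accuracy lost to imitation is
\begin{equation}\label{eq:mimic}
(1-\tau)\mu le=\min\{(1-\tau)le,\ \tau h(k-e)^+\}.
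\end{equation}
\end{lemma}

The first term in \eqref{eq:mimic} corresponds to full imitation. The second corresponds to partial imitation, which stops when the reputation from $f$ is so diluted that it no longer covers the low type's stake.

Let $W_{FB}$ be the first-best accuracy, obtained when each type sees all signals and decides efficiently. For a contested class $j$, define the cost of \emph{revealing} it by
\[
R_j=\min\{(1-\tau)P_L(j)v_j,\ \tau P_H(j)(k-v_j)^+\},
\]
and set $R_j=0$ if $j$ is not contested. By Lemmas~\ref{lem:class} and~\ref{lem:mimic}, the interpretable AI has accuracy
\[
W_I=W_{FB}-R_S-R_T.
\]

\subsection{Partially Interpretable AI}

A policy \emph{merges} several classes at $x$ if it sends one common message in those classes when the DM's attention signal is $x$. It merges a \emph{share} of a class if it sends the common message there with the corresponding probability.

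Concealment merges a contested class with evidence that reverses the high type's decision. Both types then do what is right for the low type, and the high type bears the cost
\[
K_j=\tau P_H(j)u_j .
\]

Reassurance merges a contested class $T$ with a share of class $N$. Suppose that the high type assigns odds $y$ to $N$ against $T$ after the common message. The low type then assigns odds $ry$, where
\[
r=\frac{P_L(N)/P_H(N)}{P_L(T)/P_H(T)}\ge1 .
\]
Her stake in $F=0$ rises from $v_T$ to $(v_T+\delta ry)/(1+ry)$, while the high type, who still chooses $F=1$, now errs on the added share of $N$. For $k<\infty$, define the cost of reassurance by
\[
E=\tau P_H(T)\min_{y\ge0}\varphi(y),\qquad
\varphi(y)=\delta y+(1+y)\Big(k-\frac{v_T+\delta ry}{1+ry}\Big)^{+},
\]
and let $E=\infty$ for $k=\infty$. The Appendix shows that $y^*=0$ is a minimizer unless
\begin{equation}\label{eq:window}
v_T<k<(r-1)(\delta-v_T).
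\end{equation}
Under \eqref{eq:window}, the minimizer is positive and satisfies
\begin{equation}\label{eq:ystar}
1+ry^*=\min\Bigg\{\sqrt{\frac{(r-1)(\delta-v_T)}{k}},\ \frac{\delta-v_T}{(\delta-k)^+}\Bigg\},
\end{equation}
where the second term is infinite if $k\ge\delta$.

Finally, when $S$ is contested, let
\[
\chi=\min\Big\{1,\ \frac{(1-\nu)\bar\gamma\bar\lambda}{P_H(S)u_S}\Big\}.
\]
Set $K_S=\chi=0$ if $S$ is not contested, and $K_T=E=0$ if $T$ is not contested.

\begin{proposition}[\textbf{Optimal Explanation}]\label{prop:opt}
For every $\tau\in(0,1)$ and $\theta\in(0,1]$, the highest accuracy over all explanation policies is
\begin{equation}\label{eq:value}
W^*=W_I+(1-\nu+\nu\chi)(R_S-K_S)^++(1-\nu)\big(R_T-\min\{K_T,E\}\big)^+ .
\end{equation}
It is attained by the policy that discloses the AI's signals except as follows.
\begin{enumerate}
\item \textbf{\emph{Concealing $S$:}} If $K_S<R_S$, merge $S$ and $S'$ at $x=00$, and merge $B$, $B'$, and a share $\chi$ of $S$ at $x=01$.
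\item \textbf{\emph{Concealing $T$:}} If $K_T<R_T$ and $K_T\le E$, merge $T$ and $T'$ at $x=00$.
\item \textbf{\emph{Reassurance:}} If $E<\min\{R_T,K_T\}$, merge $T$ and a share $(1-\nu)y^*P_H(T)/P_H(N)$ of $N$ at $x=00$.
\end{enumerate}
\end{proposition}

When the DM has seen nothing, concealment takes a simple form. The AI reports that it found one positive feature and says whether it considers that feature decisive, but it does not say where the feature is. The DM's comprehension is then of no use, so the two types hold the same belief. When the DM has seen and dismissed a feature herself ($x=01$), its location cannot be hidden. The AI can only leave open the possibility that she missed a second feature, and $\chi$ measures how far this possibility can move the high type.

The main work is to show that no other policy does better. A message can change the high type's decision, the low type's stake, and the evaluator's belief at the same time. The low type may also randomize, so accuracy is nonlinear in the composition of a message. The proof orders the classes by how strongly they indicate a low type. It then shows that adding a class that ranks below the contested one saves less on imitation than it costs in errors by the high type. Class $S$ ranks highest, so reassurance is useless there. Class $N$ is the only class that supports $F=0$ and can outrank $T$.

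\begin{proposition}[\textbf{When Opacity Improves Accuracy}]\label{prop:iff}
Some explanation policy is strictly more accurate than the interpretable AI if and only if at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\bar p<p_I<p_H$ and $k>u_S+v_S$;
\item $\bar p<\tilde p_I\le p_H$ and $k>u_T+v_T$;
\item $p_L<\tilde p_I\le p_H$, condition \eqref{eq:window} holds, and $\tau P_H(T)\varphi(y^*)<(1-\tau)P_L(T)v_T$.
\end{enumerate}
In particular, if $p_H=1$ and $p_L\ge\tilde p_I$, opacity helps if and only if $\bar p<p_I$ and $k>\delta+v_S$.
\end{proposition}

Conditions (a) and (b) each have two parts. The bound on $\bar p$ says that, if the types must share a decision, the low type's is the better one. The bound on $k$ says that partial imitation is more costly than overruling the high type. Condition (c) instead requires career concerns of intermediate strength, since added confidence has no effect on a DM who cares almost only about reputation.

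\begin{example}\label{ex:re}
Let $(\gamma,\lambda,\pi^\dm,\pi^\ai,q,p_L,p_H)=(0.4,0.1,0.6,1,0.99,0.9,1)$, $\tau=\frac12$, and $\theta=\frac13$. Then $k=\frac12$ and $\delta=u_S=u_T=1$, so (a) and (b) fail. However, $v_T=\frac5{17}$ and $r=\frac{72}{17}$, and (c) holds with $y^*=\frac7{72}$. At $x=00$, reassurance raises the low type's stake to $\frac12$ and ends her imitation in class $T$. The associated loss falls by more than half, as $E/R_T=\frac{17}{36}$.

If we instead let $p_L$ increase to $\tilde p_I$, then $v_T\to0$ and $r\to\frac72$. Hence for every $k\in(0,\frac52)$, however small, (c) holds for suitable $p_L$ and $\tau$.
\end{example}

\begin{remark}
Under (a), a strict gain does not require the AI to read the DM's record. Let the AI send a common message whenever it sees two positive features, and also with probability $\zeta>0$ in every other case with $A=1$. It discloses its signals otherwise. Two positive features prove $Z=1$ and are compatible with every $x$, so for small $\zeta$ both types choose $F=1$ after the common message. Since $A=1$ occurs only in $S,S',B,B'$, accuracy rises by $\zeta\nu'(R_S-K_S)>0$.
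\end{remark}

\section{Uninterpretable AI}\label{sec:box}

\subsection{Setup}

To compare our results with those of LLLZ directly, we impose their skill restrictions in this section only.

\begin{assumption}\label{as:lllz}
$p_H=1$, $\tilde p_I<p_L<q$, and $\gamma(1-\pi^\dm)\ge(1-\gamma)(1-q)$.
\end{assumption}

The last inequality is their condition $p_U=1$, under which the high type accepts an unexplained positive recommendation. Class $S$ is now contested and class $T$ is not. Define
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(p)=\pi^\ai\Big\{&q(1-p)\big[\gamma(1-\lambda)+\lambda(1-\gamma)(1-\pi^\dm)\big]\\
&-p(1-q)\big[\lambda(1-\gamma)+\gamma(1-\lambda)(1-\pi^\dm)\big]\Big\},
\end{aligned}
\end{equation}
and let $\Delta=\Phi(p_L)$, $\Gamma=-\Phi(1)$, and $G=g_L(S)$. The Appendix verifies that $0<\Delta<G$ and $0<\Gamma<\frac14$. LLLZ compute $\Delta$ and prove that, for $\theta=1$, the black box beats the interpretable AI if $\tau<\Delta/(1+\Delta)$.

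We also consider a \emph{one-sided} AI, which discloses its signals when $A=0$ and reports only its recommendation when $A=1$. It makes no use of the DM's record.

\subsection{Analysis and Results}

\begin{proposition}[\textbf{Exact Value of the Black Box}]\label{prop:box}
Under Assumption~\ref{as:lllz}, the following hold for all $\tau\in(0,1)$ and $\theta\in(0,1]$.
\begin{enumerate}
\item The black box is strictly more accurate than the interpretable AI if and only if
\begin{equation}\label{eq:box}
\tau<\frac{\Delta}{\Gamma+\Delta}\qquad\text{and}\qquad(1-\tau)(G-\Delta)<\tau\big[P_H(S)(k-v_S)-\Gamma\big].
\end{equation}
\item The one-sided AI is strictly more accurate than the black box.
\item Whenever some policy beats the interpretable AI, the one-sided AI does so and obtains at least a share $\nu'\ge\pi^\ai$ of the maximal gain $W^*-W_I$.
\end{enumerate}
\end{proposition}

For $\theta=1$, the second inequality in \eqref{eq:box} always holds, and part (i) replaces the cutoff of LLLZ by the exact one. For any fixed $\theta<1$, that inequality fails when $\tau$ is small. If high types are rare, little imitation suffices to exhaust the reputational reward, so the interpretable AI is almost first best. The black box, by contrast, continues to discard useful evidence. The priors at which it wins therefore form an interval bounded away from zero, which may be empty.

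Parts (ii) and (iii) locate the waste. The black box gains only by not explaining positive recommendations. By not explaining negative ones, it hides features that both types would act on.

\begin{example}
Let $(\gamma,\lambda,\pi^\dm,\pi^\ai,q,p_L,p_H)=(0.4,0.2,0.5,0.8,0.9,0.85,1)$, so that $\Delta=0.022$ and $\Gamma=0.0224$. The cutoffs below are rounded. For $\theta=1$, the bound of LLLZ is $\tau<0.022$, whereas the black box wins exactly when $\tau<0.495$. For $\theta=0.9$, it wins exactly when $0.111<\tau<0.495$. The optimal and one-sided policies beat the interpretable AI exactly when $\tau<0.756$ and $\theta>0.601$.
\end{example}

\section{Extensions}\label{sec:ext}

\noindent\textbf{Equilibrium selection.}
Our selection attributes an unexpected decision to the low type. Two questions follow. Could opacity help in another equilibrium when it does not help in ours? And do the gains rest on an implausible belief? For the second question, we use criterion D1 \citep{CK}. It rules out a type as the source of an unexpected decision if the other type can gain from that decision, and strictly gains at every reputation at which the first weakly gains.

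\begin{proposition}[\textbf{Robustness to Beliefs}]\label{prop:robust}
Suppose $\theta<1$.
\begin{enumerate}
\item If $p_L\ge\tilde p_I$ and condition (a) of Proposition~\ref{prop:iff} fails, then no perfect Bayesian equilibrium of any policy has accuracy above $W_I$.
\item Suppose $p_H>p_I$, and omit the merge at $x=01$ from the policy in Proposition~\ref{prop:opt}. The resulting policy gains at least $(1-\nu)(W^*-W_I)$ over the interpretable AI, and the selected equilibria of both designs satisfy D1.
\end{enumerate}
\end{proposition}

Thus, for $p_H>p_I$, Proposition~\ref{prop:iff} is unchanged if we admit only policies whose selected equilibrium satisfies D1. We do not claim that the full value $W^*$ survives this refinement, because the merge at $x=01$ is excluded from part (ii).

\medskip
\noindent\textbf{General signal structures.}
Now let the signal profile $s$ range over any finite set, with one component $x$ that is the DM's recorded signal. Each type $t$ has an arbitrary joint distribution of $(s,Z)$ under which every profile has positive probability. This allows many features, false positives, correlated signals, and types that differ in attention. Policies, payoffs, and equilibrium selection are as before, and Lemma~\ref{lem:mimic} still applies.

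A \emph{common} decision is one taken by both types. Let $\bar W$ be the accuracy from the best common decision at each profile. Call a profile \emph{misled} if the high type's efficient decision is strictly the worse common decision there. The structure is \emph{rich} if each misled profile shares its $x$ with a profile at which the opposite decision is strictly more accurate for both types.

\begin{proposition}[\textbf{Two-Thirds Rule}]\label{prop:general}
If $\theta>\frac23$, then:
\begin{enumerate}
\item No policy has accuracy above $\bar W$.
\item In a rich structure, the interpretable AI is optimal if and only if no profile is misled.
\end{enumerate}
For every $\theta\in(0,\frac23)$, both statements fail in some rich instance of the model of Section~\ref{sec:model}.
\end{proposition}

Once reputation carries more than twice the weight of accuracy, no explanation policy lets the organization benefit from the DM's knowledge of her own skill. The remaining question is whether the high type leads the population to the right common decision.

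\section{Conclusion}

This paper derives the optimal public explanation policy in the career-concern model of LLLZ. An AI should withhold its reasons only to affect cases in which experts of different skill would read the evidence differently. It can do so by bringing the stronger expert into agreement with the weaker one, or by giving the weaker expert enough confidence to act on her own belief. In the setting that LLLZ study, the simple rule of explaining only negative recommendations already improves on the black box.

Our analysis assumes two types, a truthful record of the DM's observations, and an evaluator who sees the message but not the state. The optimal policy with private messages, with menus that screen types, or with observed outcomes remains open.

\appendix
\section*{Appendix. Proofs}

\subsection*{Proof of Lemma~\ref{lem:class}}
Detections in the critical and noncritical dimensions are independent, have probabilities $\bar\gamma$ and $\bar\lambda$, and are independent of whether each comprehension signal is correct. The conditional mean of $2Z-1$ is $1$ given a detection in the critical dimension and $-\delta$ given none.

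Class $S$ arises in two ways. Either the DM is wrong, the AI is right, and only the critical feature is detected, with probability $a(1-p)q$; or the DM is right, the AI is wrong, and only the noise is detected, with probability $bp(1-q)$. This gives the first row of Table~\ref{tab}. The other rows follow in the same way by conditioning on whether the DM is right. All classes have positive probability for both types.

Given the class, the profile is determined by the label of $C^\dm$ and by who saw each detected feature. By symmetry, the label is uniform. Each detected feature is seen by both parties, only the DM, or only the AI with probabilities proportional to $\pi^\dm\pi^\ai$, $\pi^\dm(1-\pi^\ai)$, and $(1-\pi^\dm)\pi^\ai$, independently across features. None of these distributions depends on $(Z,t)$.

Multiplying Assumption~\ref{as:base}(ii) by $\gamma\lambda$ and rearranging gives
\[
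\gamma(1-p)(1-\lambda\pi)<\lambda p\,[1-\gamma-\gamma(1-\pi)].
\]
The inequality is preserved when $\pi$ is replaced by $1-\kappa\ge\pi$, and when $p$ is increased. Multiplying by $1-\kappa$, we obtain
\begin{equation}\label{eq:basic}
a(1-p)<\delta bp\qquad\text{for }p\in\{p_L,p_H,q\}.
\end{equation}
Also, $a\ge b\ge\delta b>0$ because $\gamma\ge\lambda$. Hence $p_L,q>\frac12$, and $g_t(T')<0<g_t(S')$ for both types. The thresholds solve $g_p(S)=0$ and $g_p(T)=0$, and their order follows from $a\ge\delta b$. \qed

\subsection*{Three Consequences of Table~\ref{tab}}
First, in each of $S,S',T,T'$, the number $d_p$ is a weighted average of $1$ and $-\delta$. The weight on $1$ increases with $p$ in $S',T$ and decreases with $p$ in $S,T'$. In the other classes $d_p$ is constant. Therefore,
\begin{equation}\label{eq:mono}
d_L(j)\le d_H(j)\ \text{ for }j\in\{S',T,B,B'\},\qquad d_L(j)\ge d_H(j)\ \text{ for }j\in\{S,T',N,N'\}.
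\end{equation}
The weight on $1$ is positive in $T$, so $v_T<\delta$ when $T$ is contested.

Second, let $\Lambda=a/b$ and $Q=q/(1-q)$. By \eqref{eq:basic}, $Q>\Lambda\ge1$. As a function of $p$, $P_p(j)$ is proportional to $p+(1-p)\omega_j$, where
\[
\omega_S=\Lambda Q\ \ge\ \omega_N=\omega_B=Q\ \ge\ \omega_T=\frac Q\Lambda\ >\ \omega_{T'}=\frac\Lambda Q\ \ge\ \omega_{N'}=\omega_{B'}=\frac1Q\ \ge\ \omega_{S'}=\frac1{\Lambda Q}.
\]
Since $p_L<p_H$, the likelihood ratio $\rho_j=P_L(j)/P_H(j)$ is increasing in $\omega_j$. Thus
\begin{equation}\label{eq:order}
\rho_S\ge\rho_j\ \text{ for all }j,\qquad \rho_N\ge\rho_T\ge\max\{\rho_{T'},\rho_{N'}\}.
\end{equation}
In particular, $r=\rho_N/\rho_T\ge1$.

Third, the sums $P_p(S)+P_p(S')$ and $P_p(T)+P_p(T')$ do not depend on $p$, and by \eqref{eq:basic},
\begin{equation}\label{eq:mirror}
g_p(S)+g_p(S')=aq-\delta b(1-q)>0,\qquad g_p(T)+g_p(T')=a(1-q)-\delta bq<0 .
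\end{equation}

\subsection*{Proof of Lemma~\ref{lem:mimic}}
Decision $1-f$ yields reputation zero, and decision $f$ yields $\tau h/[\tau h+(1-\tau)l\mu]>0$. If $f$ is efficient for the high type, it is therefore optimal for her. If $e\le0$ or $k=\infty$, the low type strictly prefers $f$, so $\mu=1$, as claimed. Otherwise, her net payoff from $f$ is proportional to
\[
\frac{k\tau h}{\tau h+(1-\tau)l\mu}-e .
\]
This expression is strictly decreasing in $\mu$ and equals $k-e$ at $\mu=0$. Hence $\mu=0$ if $k\le e$. If $k>e$, then $\mu$ is the smaller of $1$ and the root $\tau h(k-e)/[(1-\tau)le]$. This gives \eqref{eq:mimic}. The derivation of $\mu$ does not use the efficiency of $f$. \qed

\subsection*{Proof of Proposition~\ref{prop:opt}}
Fix a policy and a history $m$ of positive probability. Let $\beta_j=\Pr(m\mid j)$. By Lemma~\ref{lem:class}, this probability is unchanged by further conditioning on $(Z,t)$. Put $h_j=\beta_jP_H(j)$ and $l_j=\beta_jP_L(j)$, with sums $h$ and $l$. Let $f$, $e$, and $\mu$ be as in Lemma~\ref{lem:mimic}, and let $e_t(j)=(1-2f)d_t(j)$ be type $t$'s gain from $1-f$ in class $j$. Then $le=\sum_jl_je_L(j)$. The policy's accuracy is $W_{FB}-\sum_m\cL(m)$, where
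\begin{equation}\label{eq:loss}
\cL(m)=\tau\sum_jh_je_H(j)^++(1-\tau)\sum_jl_j\big[\mu\,e_L(j)^++(1-\mu)(-e_L(j))^+\big].
\end{equation}

\begin{lemma}\label{lem:key}
Let $V$ be a set of classes on which $e_L>0$, and suppose $h_V:=\sum_{j\in V}h_j>0$. Put $l_V=\sum_{j\in V}l_j$, $e_V=\sum_{j\in V}l_je_L(j)/l_V$, and $J=\{j\notin V:e_L(j)>0\}$. If $\rho_j\le l_V/h_V$ and $e_L(j)\le e_H(j)$ for every $j\in J$, then
\[
\cL(m)\ge\tau\sum_{j\notin J}h_je_H(j)^++\min\{(1-\tau)l_Ve_V,\ \tau h_V(k-e_V)^+\}.
\]
\end{lemma}

\noindent\textbf{Proof.}
By \eqref{eq:loss}, it suffices to show that the minimum is at most
\[
Y:=\tau\sum_{j\in J}h_je_H(j)+(1-\tau)\mu\sum_jl_je_L(j)^+ .
\]
Both terms of $Y$ are nonnegative. If $\mu=1$, then $Y\ge(1-\tau)l_Ve_V$.

Suppose $\mu<1$. Then $e>0$ and $k<\infty$, and \eqref{eq:mimic} gives
\[
(1-\tau)\mu\sum_jl_je_L(j)^+\ge(1-\tau)\mu le=\tau h(k-e)^+\ge\tau h_V(k-e).
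\]
Moreover, $l_Ve\le le\le l_Ve_V+\sum_{j\in J}l_je_L(j)$. Multiply by $h_V/l_V$. For $j\in J$ we have $l_jh_V/l_V=h_j\rho_jh_V/l_V\le h_j$ and $0<e_L(j)\le e_H(j)$, so
\[
h_Ve\le h_Ve_V+\sum_{j\in J}h_je_H(j).
\]
The last two displays give $Y\ge\tau h_V(k-e_V)$. Since $Y\ge0$, the lemma follows. \qed

\medskip
\textbf{Step 1: A bound at each history.} We show that
\begin{align}
\cL(m)&\ge\beta_SR_S+\beta_TK_T&&\text{if }f=0,\label{eq:f0}\\
\cL(m)&\ge\beta_SK_S+\beta_T\min\{R_T,E\}&&\text{if }f=1,\label{eq:f1}\\
\cL(m)&\ge\beta_SK_S+\beta_TR_T&&\text{if }f=1\text{ and }\beta_N=0.\label{eq:f1b}
\end{align}

Let $f=0$. The high type's term for class $T$ in \eqref{eq:loss} is at least $\beta_TK_T$. This proves \eqref{eq:f0} unless $S$ is contested and $\beta_S>0$. In that case take $V=\{S\}$. Then $J\subseteq\{S',T,B,B'\}$, so \eqref{eq:mono} and \eqref{eq:order} give the hypotheses of Lemma~\ref{lem:key}. The minimum in the lemma equals $\beta_SR_S$. If $T$ is contested, then $d_L(T)<0$, so $T\notin J$ and the term $\beta_TK_T$ is retained. If it is not, $K_T=0$. This proves \eqref{eq:f0}.

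Let $f=1$. The high type's term for class $S$ is at least $\beta_SK_S$. This proves \eqref{eq:f1} and \eqref{eq:f1b} unless $T$ is contested and $\beta_T>0$. In that case take $V=\{T,N\}$. Since $p_L<\tilde p_I\le p_I$, we have $d_L(S)>0$, and so $J=\{T',N'\}$. The ratio $l_V/h_V$ is a weighted average of $\rho_T$ and $\rho_N$, so \eqref{eq:mono} and \eqref{eq:order} again give the hypotheses. With $y=h_N/h_T$, we have
\[
h_V=h_T(1+y),\qquad e_V=\frac{v_T+\delta ry}{1+ry},\qquad l_Ve_V\ge l_Tv_T .
\]
Retaining the high type's terms for $S$ and $N$ in Lemma~\ref{lem:key}, we get
\begin{align*}
\cL(m)&\ge\beta_SK_S+\tau h_T\delta y+\min\{(1-\tau)l_Tv_T,\ \tau h_T(1+y)(k-e_V)^+\}\\
&\ge\beta_SK_S+\beta_T\min\{(1-\tau)P_L(T)v_T,\ \tau P_H(T)\varphi(y)\},
\end{align*}
where $\varphi\equiv\infty$ if $k=\infty$. The last minimum is at least $\min\{R_T,E\}$, and it equals $R_T$ when $y=0$. This proves \eqref{eq:f1} and \eqref{eq:f1b}.

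\medskip
\textbf{Step 2: Summing over histories.} For each $x$, the sum of $\beta_j$ over histories with attention signal $x$ is $\Pr(x\mid j)$.

At $x=00$, this sum is $1-\nu$ for both $S$ and $T$. By \eqref{eq:f0} and \eqref{eq:f1}, the total loss is at least
\[
(1-\nu)\big[\min\{R_S,K_S\}+\min\{R_T,K_T,E\}\big].
\]

At $x=10$, only $S',T,B,B'$ are possible. If $T$ is contested, all four have $g_H\ge0$, so $f=1$ at every history. By \eqref{eq:f1b}, the loss is at least $\nu R_T$. This bound is trivial if $T$ is not contested.

At $x=01$, only $S,T',B,B'$ are possible. Suppose that $S$ is contested, and let $\nu z$, with $z\in[0,1]$, be the sum of $\beta_S$ over the histories with $f=1$. Each such history has $\sum_j\beta_jg_H(j)\ge0$. We sum these inequalities and use $g_H(T')<0$, $g_H(B)+g_H(B')=\bar\gamma\bar\lambda$, and $\Pr(01\mid B)=\Pr(01\mid B')=\nu(1-\nu)$. The result is
\[
\nu zP_H(S)u_S\le\nu(1-\nu)\bar\gamma\bar\lambda ,
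\]
so $z\le\chi$. By \eqref{eq:f0} and \eqref{eq:f1}, the loss is at least
\[
\nu[zK_S+(1-z)R_S]\ge\nu\big[R_S-\chi(R_S-K_S)^+\big].
\]
The last bound is trivial if $S$ is not contested.

At $x=11$, the loss is nonnegative. Adding the four bounds and using $W_I=W_{FB}-R_S-R_T$ shows that no policy has accuracy above the right-hand side of \eqref{eq:value}.

\medskip
\textbf{Step 3: Minimizing $\varphi$.} Suppose that $T$ is contested and $k<\infty$. Then $\varphi(y)=\max\{\delta y,\psi(y)\}$, where
\[
\psi(y)=k(1+y)-\delta+(\delta-v_T)\frac{1+y}{1+ry},\qquad \psi'(y)=k-\frac{(r-1)(\delta-v_T)}{(1+ry)^2}.
\]
If $k\le v_T$, then $\varphi(0)=0$ is the minimum. If $k\ge(r-1)(\delta-v_T)$, both $\delta y$ and $\psi$ are nondecreasing, so $y=0$ is again a minimizer.

Now assume \eqref{eq:window}. Both terms in the minimum in \eqref{eq:ystar} exceed one. The function $\psi$ strictly decreases until $1+ry$ reaches the first term and increases afterward. Also, $\varphi=\psi$ until $1+ry$ reaches the second term, after which $\varphi(y)=\delta y$ is increasing. Hence \eqref{eq:ystar} gives the minimizer. We have also shown that $\varphi(y^*)<\varphi(0)$ if and only if \eqref{eq:window} holds.

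\medskip
\textbf{Step 4: Attainment.} Merges used at the same $x$ involve disjoint classes, because (ii) and (iii) are mutually exclusive. A disclosed share of class $j$ costs the same share of $R_j$, since \eqref{eq:mimic} is homogeneous of degree one in $(h,l)$.

Consider (i). At $x=00$, the classes $S$ and $S'$ enter with the same weight $1-\nu$, so both types choose $F=1$ by \eqref{eq:mirror}. At $x=01$, the definition of $\chi$ makes $F=1$ efficient for the high type. It is also efficient for the low type, since $g_L>0$ on $S,B,B'$. Only the high type errs, and only in $S$. A total share $1-\nu+\nu\chi$ of $S$ therefore costs $K_S$ instead of $R_S$.

In (ii), both types choose $F=0$ by \eqref{eq:mirror}. A share $1-\nu$ of $T$ costs $K_T$ instead of $R_T$.

In (iii), the inequality $E<K_T$ gives $\delta y^*\le\varphi(y^*)<u_T$, so the high type chooses $F=1$. The prescribed share of $N$ is below one, because
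\[
\delta y^*P_H(T)<g_H(T)\le\bar\gamma(1-\bar\lambda)p_H(1-q)<\delta(1-\bar\gamma)(1-\bar\lambda)p_H(1-q)\le\delta P_H(N).
\]
Here we used $\delta(1-\bar\gamma)-\bar\gamma=1-2\gamma>0$. The loss after the common message consists of the high type's error in $N$ and the imitation cost \eqref{eq:mimic}. It is at most $(1-\nu)\tau P_H(T)\varphi(y^*)=(1-\nu)E$.

The policy therefore gains at least the amount in \eqref{eq:value}, and by Step~2 it is optimal. \qed

\subsection*{Proof of Proposition~\ref{prop:iff}}
Since $\nu<1$, \eqref{eq:value} shows that $W^*>W_I$ if and only if $K_S<R_S$, $K_T<R_T$, or $E<R_T$. Each inequality requires the class concerned to be contested.

For a contested class $j$, the inequality $K_j<R_j$ is equivalent to
\[
\tau P_H(j)u_j<(1-\tau)P_L(j)v_j\qquad\text{and}\qquad k>u_j+v_j .
\]
Because $g_p$ is affine in $p$, we have $\tau g_H+(1-\tau)g_L=g_{\bar p}$. The first inequality thus reads $g_{\bar p}(S)>0$ for $j=S$ and $g_{\bar p}(T)<0$ for $j=T$. These mean $\bar p<p_I$ and $\bar p<\tilde p_I$, respectively. As $p_L<\bar p$, we obtain (a) and (b).

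For contested $T$, the inequality $E<R_T$ holds if and only if $k<\infty$, $\varphi(y^*)<(k-v_T)^+=\varphi(0)$, and $E<(1-\tau)P_L(T)v_T$. By Step~3 above, this is (c).

Finally, $p_L\ge\tilde p_I$ rules out (b) and (c), and $p_H=1$ gives $p_I<p_H$ and $u_S=\delta$. \qed

\subsection*{Proof of Proposition~\ref{prop:box}}
We first check that, under the black box, $F=\max\{D,A\}$ is efficient for both types and hence is the equilibrium decision.

If $D=1$, the class is one of $S',T,B,B'$, and $g_t>0$ in each. If $D=0$ and $A=1$, the class is one of $S,S',B,B'$, and $g_L>0$ in each. For the high type at $x=00$, the classes $S$ and $S'$ have equal weight, so $F=1$ by \eqref{eq:mirror}. At $x=01$, her gain from $F=1$ is proportional to
\[
\lambda\pi^\dm\pi^\ai\big[\gamma(1-\pi^\dm)-(1-\gamma)(1-q)\big]\ge0 .
\]
Finally, when $D=0$, each type's posterior given her own signals is below $\frac12$. It is at least $\frac12$ after $A=1$, so it must be below $\frac12$ after $A=0$.

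Compare this rule with the rule that chooses $1$ exactly when there is a detection in the own dimension. The latter is first best for the high type and costs the low type $G$. The black box differs from it by choosing $1$ on a share $\nu'$ of $S$, and by choosing $0$ on a share $1-\nu$ of $T$ and a share $(1-\nu)(1-\nu')$ of $B$. For skill $p$, the difference in accuracy is
\begin{equation}\label{eq:diff}
\nu'g_p(S)-(1-\nu)g_p(T)-(1-\nu)(1-\nu')g_p(B)=\Phi(p).
\end{equation}
The equality follows from Table~\ref{tab} and the identities
\[
\nu'(1-\kappa)=\pi^\ai,\quad(1-\nu)(1-\kappa)=(1-\pi^\dm)\pi^\ai,\quad(1-\nu')(1-\kappa)=\pi^\dm(1-\pi^\ai).
\]
Since $g_L(T)>0$, \eqref{eq:diff} gives $\Delta<G$. The first square bracket in \eqref{eq:Phi} exceeds the second by $\pi^\dm(\gamma-\lambda)\ge0$, and $q>p_L$, so $\Delta>0$. Also, $0<\Gamma\le(1-q)(\gamma+\lambda-2\gamma\lambda)<\frac14$.

Relative to the first best, the black box loses $\tau\Gamma+(1-\tau)(G-\Delta)$. The interpretable AI loses $R_S=\min\{(1-\tau)G,\ \tau P_H(S)(k-v_S)^+\}$. Comparing the former with each term of the minimum gives \eqref{eq:box} and proves (i).

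The one-sided AI coincides with the black box when $A=1$ and with the interpretable AI when $A=0$. It therefore loses $\nu'K_S+(1-\nu')R_S$. Counting only errors in $S$ and the high type's errors in $T$, the black box loses at least
\[
\nu'K_S+(1-\nu')(1-\tau)G+(1-\nu)\tau g_H(T),
\]
which is strictly larger. This proves (ii).

The one-sided AI gains $\nu'(R_S-K_S)$ over the interpretable AI, while \eqref{eq:value} gives $W^*-W_I\le(R_S-K_S)^+$. This proves (iii). \qed

\subsection*{Proof of Proposition~\ref{prop:robust}}
\emph{Part (i).} Class $T$ is not contested. If $S$ is not contested either, then $W_I=W_{FB}$ and there is nothing to prove. Otherwise, the failure of (a) means $R_S\le K_S$. Fix any equilibrium of any policy and a history of positive probability, and let $\sigma_t$ be the probability that type $t$ chooses $1$ there. It suffices to show that the loss at this history is at least $\beta_SR_S$.

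If $\sigma_H\ge\sigma_L$, the loss in class $S$ alone is
\[
\beta_S\big[\sigma_HK_S+(1-\sigma_L)(1-\tau)P_L(S)v_S\big]\ge\beta_S(\sigma_H+1-\sigma_L)R_S\ge\beta_SR_S .
\]

If $0<\sigma_H<\sigma_L$, both decisions are on the equilibrium path and $F=1$ carries the lower reputation. The high type chooses it nonetheless, so it is more accurate for her than $F=0$. Her loss is therefore at least her loss from always choosing $1$, which is at least $\beta_SK_S\ge\beta_SR_S$.

If $0=\sigma_H<\sigma_L$, Bayes' rule gives reputation zero to $F=1$. The low type then behaves as in Lemma~\ref{lem:mimic} with $f=0$. The proof of \eqref{eq:f0} did not use the efficiency of $f$, so that bound applies.

\emph{Part (ii).} By Step~4 in the proof of Proposition~\ref{prop:opt}, the modified policy gains at least
\[
(1-\nu)\big[(R_S-K_S)^++(R_T-\min\{K_T,E\})^+\big]\ge(1-\nu)(W^*-W_I).
\]

At every history of either design, the low type's gain in accuracy from $1-f$ is at least the high type's. For a disclosed class, this follows from \eqref{eq:mono}, because $p_H>p_I$ gives $f=1$ on $S',T,B,B'$ and $f=0$ on $S,T',N,N'$. After concealment at $x=00$, the two types have the same posterior by the third consequence of Table~\ref{tab}. After reassurance, the low type's gain is positive and the high type's is negative.

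Decision $1-f$ is unexpected only when both types choose $f$ and receive the same reputation. If the high type cannot strictly gain from deviating at any reputation, D1 does not rule out the low type. If she can, then so can the low type. The low type does not strictly gain at reputation zero, so she is indifferent at some reputation, and there the high type does not strictly gain. Again D1 does not rule out the low type. \qed

\subsection*{Proof of Proposition~\ref{prop:general}}
Let $\theta>\frac23$, so that $k>2$. We claim that equilibrium accuracy at any history equals that of the best common decision if $f$ is a best common decision, and is strictly lower otherwise.

If $e\le0$, both types choose $f$ and it is best for both. If $e>0$, let $u\in[0,1]$ be the high type's gain from $f$, and measure losses against each type acting efficiently on the history. The common decision $f$ loses $(1-\tau)le$, and the common decision $1-f$ loses $\tau hu$. The equilibrium loses $\min\{(1-\tau)le,\tau h(k-e)\}$, where $k-e>1\ge u$. If $(1-\tau)le\le\tau hu$, this minimum equals $(1-\tau)le$. Otherwise, it strictly exceeds $\tau hu$. The claim follows.

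Define $g_t(s)$ as before, and put $\bar g=\tau g_H+(1-\tau)g_L$. By the claim, the accuracy of any policy is at most
\[
\Pr(Z=0)+\sum_m\Big(\sum_s\Pr(m\mid s)\,\bar g(s)\Big)^+\le\Pr(Z=0)+\sum_s\bar g(s)^+=\bar W .
\]
This proves (i).

If no profile is misled, the claim shows that the interpretable AI attains $\bar W$ and is optimal. Suppose instead that $s$ is misled, and let $s'$ be the profile provided by richness. Merge $s'$ with a small positive share of $s$ and disclose everything else. Both types still find the decision they took at $s'$ strictly more accurate, so both take it. Behavior is unchanged except on the merged share of $s$, where they now take the best common decision. By the claim, accuracy strictly rises. This proves (ii).

Finally, fix $k\in(0,2)$. In the model of Section~\ref{sec:model}, take $\pi^\ai=1$, $p_H=1$, $p_L=q$, and $\lambda<\gamma$. Then $\delta=1$ and $\tilde p_I<p_L<p_I$, so only $S$ is contested, with $u_S=1$ and $v_S=(a-b)/(a+b)$. Since $v_S\to1$ as $\lambda\to0$, we can choose $\lambda$ with $k<u_S+v_S$. Next choose $q<1$ large enough for Assumption~\ref{as:base}(ii), and then $\tau$ small enough that $\bar p<p_I$.

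The misled profiles are exactly those in $S$, and class $B$ makes the structure rich. By Proposition~\ref{prop:iff}, the interpretable AI is nevertheless optimal, so (ii) fails. Moreover, $R_S\le\tau P_H(S)(k-v_S)^+<K_S$. Hence $W_I>W_{FB}-K_S=\bar W$, and (i) fails as well. \qed

\end{document}
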